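# Dichotomies for Two-Layer Neural Network Verification and Zonotope Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a 2-layer ReLU network attains a positive value is a basic verification task. Froese, Grillo, Hertrich, and Stargalla proved that it is W[1]-hard with respect to the input dimension. In their reduction, all neurons point in a few directions that do not depend on the encoded graph. We ask which sets of directions make verification hard, and we give a complete answer.

Consider any recursively enumerable class of rational matrices, whose rows are the permitted directions. We prove that positivity is solvable in polynomial time if the row matroids have circuits of bounded size, and is W[1]-hard otherwise. The same dichotomy holds for zonotope containment. If an inverse-polynomial margin is tolerated, then the problem is solvable in polynomial time if the row matroids have bounded branch-width, and is W[1]-hard otherwise.

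The last hardness result cannot be derived from the grid theorem for matroids, which fails over the rationals. We show that large branch-width forces either a large uniform minor or four minors that together form a grid. We handle uniform minors by interference alignment, a technique from information theory.

## 1 Introduction

To certify a neural network with rectified linear unit (ReLU) activations, one has to show that no admissible input produces a forbidden output. The simplest task of this kind is *positivity*: given a network computing $f\colon\mathbb R^d\to\mathbb R$, is there an $x$ with $f(x)>0$? It is NP-hard for two layers, that is, for one hidden layer. Without biases, it is the complement of the containment problem for zonotopes (Froese, Grillo, and Skutella, 2025).

Froese, Grillo, Hertrich, and Stargalla (2026) showed that 2-layer positivity is W[1]-hard with respect to $d$, and that enumerating the linear regions is essentially optimal. They point out that small and sparse weights do not help, and that it is unclear which structural assumptions would.

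Their reduction from Multicolored Clique has a notable feature. Every first-layer weight vector is a multiple of some $e_i$ or $e_i+e_j$. These directions depend only on the clique size, and the graph is stored in the biases. So the hardness is a property of one fixed sequence of vector configurations. This suggests the following question.

> *For which configurations of weight directions can 2-layer networks be verified efficiently, whatever the number of neurons, the biases, and the output weights?*

### 1.1 Our Contributions

We list the permitted directions as the rows of a matrix $A$, and let $A$ range over a class $\mathcal A$. We determine the complexity of verification for every recursively enumerable class (Table 1). The answer depends only on which sets of rows are linearly dependent, that is, on the row matroids. Assuming FPT $\ne$ W[1], our two algorithms cover all tractable classes.

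| Problem | Polynomial time | W[1]-hard |
|---|---|---|
| Positivity | bounded circumference (Theorem 3.1) | all other classes (Theorem 5.1) |
| Zonotope Non-Containment | bounded circumference (Corollary 5.2) | all other classes (Corollary 5.2) |
| Robust Positivity | bounded branch-width (Theorem 3.2) | all other classes (Theorem 7.1) |

*Table 1: The dichotomies. The algorithms allow unbounded dimension. Hardness is with respect to the encoding size of $A$, and hence also with respect to $d$.*

**Exact Verification.** The *circumference* $c$ of $A$ is the largest size of a minimal dependent set of rows. We solve positivity in $N^{O(c^3)}$ time, where $N$ is the input length. Under the Exponential Time Hypothesis (ETH), every single matrix of circumference $c$ requires $N^{\Omega(c)}$ time. For example, the directions $e_1,\dots,e_d,e_1+e_2,\dots,e_1+e_d$ are tractable. The $d+1$ directions $e_1,\dots,e_d,e_1+\dots+e_d$ are hard.

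**Robust Verification.** In applications, one verifies over a box and up to a tolerance. With an inverse-polynomial tolerance, the deciding parameter is the *branch-width* of $A$. This is our main result.

For a network with first-layer matrix $W$ and inputs in a box, $A$ consists of $W$ and the identity matrix. Bounded branch-width then means that inputs and neurons can be split recursively so that the weights across each split have bounded rank. This includes banded matrices, low-rank matrices, and their sums. It also includes dense matrices such as $W_{ij}=\alpha^{i-j}$ for $i\ge j$ and $W_{ij}=0$ otherwise. Such networks can have exponentially many linear regions.

The hard example above has branch-width one, so it becomes tractable. In contrast, any class with $2d$ directions in general position in $\mathbb R^d$, for unbounded $d$, remains hard.

**Techniques.** To keep an inverse-polynomial margin, a reduction can send only $O(\log N)$ bits along each direction. It must do so for a matrix that it cannot choose. In Section 6, we show that large branch-width yields a large uniform minor or four "matching" minors whose union is a grid. In the second case, we run the four minors in four separate digits. In the first case, the directions are dense and mix all variables. We then choose the encoded values so that each direction can decode its share of the information, while the rest collapses into a small sumset.

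**Deeper Networks.** The question is specific to two layers. The W[2]-hard 3-layer networks of Froese et al. (2026, Theorem 5.4) use only coordinate directions in the first layer. So at any fixed depth of at least three, restricting the first-layer directions helps only if their rank is bounded.

### 1.2 Further Related Work

Recent work on restricted verification problems treats input convex networks (Das et al., 2026; Dewasurendra and Jayawardhana, 2026), narrow networks (Bournez et al., 2026), and residual blocks of small rank (Myrisiotis, 2026). We are not aware of an earlier classification by weight directions.

The form of our theorems follows Grohe (2007), who proved that bounded treewidth characterizes the tractable constraint graphs of binary constraint satisfaction problems. Marx (2010) made this quantitative through embeddings with congestion.

Matroid width parameters have been used algorithmically for integer programming (Cunningham and Geelen, 2007; Chan et al., 2022) and for decoding (Kashyap, 2009). Bienstock and Muñoz (2018) discretize continuous problems of bounded treewidth. Our algorithms build on these ideas. Fomin et al. (2023) prove lower bounds for integer programming in terms of branch-width, using matrices constructed by the reduction. Our lower bounds hold for every class of matrices.

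Over a fixed finite field, large branch-width forces a large grid minor (Geelen, Gerards, and Whittle, 2007). Uniform matroids show that this fails over $\mathbb Q$. The same paper records a conjecture of Johnson, Robertson, and Seymour on the unavoidable minors of general matroids, on which we do not rely. Our Lemma 6.2 is a linear-algebraic analogue of a theorem on unavoidable submatrices by Ding, Oporowski, Oxley, and Vertigan (1996).

Lemma 7.3 adapts interference alignment for X networks (Cadambe and Jafar, 2009) and its version over the reals (Motahari et al., 2014). Those schemes need generic channel coefficients, and rational coefficients are known to behave differently (Etkin and Ordentlich, 2009). We obtain enough genericity by selecting a few rows from a much larger rational matrix.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[z]^+=\max(0,z)$. Throughout, $A\in\mathbb Q^{m\times d}$ has rows $a_j$ indexed by $E=[m]$, and $N$ is the bit-length of the input. We repeatedly use the following fact about integers $\alpha_t$ and $\beta\ge2$:

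$$\sum_t\alpha_t\beta^t=0\ \text{ and }\ |\alpha_t|<\beta\text{ for all }t\quad\Longrightarrow\quad\alpha_t=0\text{ for all }t.\tag{1}$$

**ReLU Networks.** An *$A$-network* is a 2-layer ReLU network with rational parameters of the form

$$f(x)=\gamma_0+\sum_{i\ge1}\gamma_i\,[\pm a_{j(i)}^\top x+b_i]^+.$$

Each row may be used any number of times. We put $\|f\|=\sum_{i\ge1}|\gamma_i|$. Grouping the neurons by rows gives $f(x)=g(Ax)$, where $g(y)=\sum_{j\in E}g_j(y_j)$ and each $g_j$ is continuous and piecewise linear.

**Subspaces and Matroids.** All subspaces have rational bases. For a subspace $L\subseteq\mathbb R^E$ and $X\subseteq E$, let $L|X$ be the projection of $L$ to the coordinates in $X$. The *matroid of $L$* has rank function $r(X)=\dim L|X$. For $L(A)=\{Ax:x\in\mathbb R^d\}$, this is the row matroid of $A$. See Oxley (2011) for background.

For disjoint $T,Z\subseteq E$, the subspace

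$$\{y|_T : y\in L,\ y|_Z=0\}$$

is a *minor of $L$ on $T$*. Its matroid arises by contracting $Z$ and deleting the remaining elements outside $T$. A minor of a minor is a minor. A *$U_{h,p}$-minor* is a minor on $p$ elements of dimension $h$ in which any $h$ elements are independent.

A *circuit* is a minimal dependent set. The *circumference* is the largest size of a circuit, or $0$ if there is none. The *connectivity function* is

$$\lambda(X)=r(X)+r(E\setminus X)-r(E).$$

A *decomposition* is a rooted binary tree whose nodes are subsets of $E$. Its root is $E$, its leaves are singletons, and every inner node is the disjoint union of its two children. Its *width* is the maximum of $\lambda$ over its nodes. The *branch-width* is the least width of a decomposition. (Some authors add one.)

We use three known results.

**Theorem 2.1** (Seymour; see Ding, Oporowski, and Oxley, 1995). *In a connected matroid with at least two elements, contracting a circuit of maximum size strictly decreases the circumference.*

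**Theorem 2.2** (Tutte, 1965). *Let $X,Y\subseteq E$ be disjoint, and suppose that $\lambda(Z)\ge t$ whenever $X\subseteq Z\subseteq E\setminus Y$. Then there is a minor on $X\cup Y$ in which $X$ has connectivity at least $t$.*

**Theorem 2.3** (Oum and Seymour, 2006).

1. *If the branch-width exceeds $t$, then there is a set $W$ of $t$ elements that is* well-linked, *meaning that $\lambda(Z)\ge\min(|W\cap Z|,|W\setminus Z|)$ for all $Z\subseteq E$.*
2. *For fixed $w$, given a matrix of branch-width at most $w$, a decomposition of width at most $3w+1$ can be found in polynomial time.*

**Parameterized Complexity.** We refer to Cygan et al. (2015). In our hardness results, the parameter is the encoding size of $A$. A reduction to a promise problem must produce instances that satisfy the promise. The ETH states that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$-time algorithm.

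### 2.1 Problem Definitions

Let $\mathcal A$ be a class of rational matrices, and let $\mathcal X_A=\{x:\|Ax\|_\infty\le1\}$. Each of the following problems receives a matrix $A\in\mathcal A$ as part of its input.

- **Positivity($\mathcal A$):** Given an $A$-network $f$, is $f(x)>0$ for some $x\in\mathbb R^d$?
- **Robust Positivity($\mathcal A$):** Given an $A$-network $f$ with $\|f\|\le1$ and a positive integer $q$ in unary, distinguish $\max_{\mathcal X_A}f\ge1/q$ from $\max_{\mathcal X_A}f\le0$.
- **Zonotope Non-Containment($\mathcal A$):** Given zonotopes $Z,Z'\subset\mathbb R^{d+1}$ whose generators all have the form $(s\,a_j,b)$ with $s,b\in\mathbb Q$, is $Z\not\subseteq Z'$?

Here the zonotope with generators $z_i$ is $\sum_i\operatorname{conv}\{0,z_i\}$.

Robust Positivity includes the usual verification over a cube. Scale the rows of a first-layer matrix $W$ to unit $L_1$-norm, and let $A$ consist of these rows and the identity matrix. Then $\mathcal X_A=[-1,1]^d$, and $\|f\|$ is the path norm of the network. For a set $R$ of neurons and a set $C$ of inputs, we have

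$$\lambda(R\cup C)=\operatorname{rank}W[R,\overline C]+\operatorname{rank}W[\overline R,C].$$

## 3 Algorithmic Upper Bounds

In this section, $L=L(A)$ and $f(x)=g(Ax)$. Both algorithms maximize the separable function $g$ over $L$.

**Theorem 3.1.** *For every $c\ge1$, Positivity can be solved in $N^{O(c^3)}$ time on matrices of circumference at most $c$.*

*Proof.* We first restrict each coordinate to few values. By standard size bounds for linear systems (Schrijver, 1986, Chapter 10), we can compute $R=2^{\operatorname{poly}(N)}$ such that, if $g$ is positive somewhere on $L$, then it is positive somewhere on $L\cap[-R,R]^E$. Let $K_j$ consist of $\pm R$ and the breakpoints of $g_j$.

The hyperplanes $y_j=\kappa$ with $\kappa\in K_j$ cut $L\cap[-R,R]^E$ into polytopes on which $g$ is affine. So the maximum is attained at a vertex $y^*$, and there is a basis $B$ of the matroid with $y_j^*\in K_j$ for all $j\in B$. Every row $a_e$ is a linear combination of at most $c$ rows of $B$. Hence $y_e^*$ lies in

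$$Y_e=\Big\{\sum_{j\in I}\mu_j\kappa_j\ :\ I\text{ independent},\ |I|\le c,\ a_e=\sum_{j\in I}\mu_ja_j,\ \kappa_j\in K_j\Big\}.$$

These sets can be listed in $N^{O(c)}$ time. It suffices to maximize $g$ over $L\cap\prod_eY_e$.

We do this recursively. A subproblem is an affine subspace $L'\subseteq\mathbb R^{E'}$, obtained from $L$ by fixing some coordinates and projecting to $E'$. The task is to maximize $\sum_{j\in E'}g_j(y_j)$ over $L'\cap\prod_{e\in E'}Y_e$, with value $-\infty$ if this set is empty. For nonempty $L'$, consider the matroid of its direction space.

- If $|E'|\le1$, try all values.
- If the matroid is disconnected, then $L'$ is the product of its projections to the components. Solve these separately and add the results.
- Otherwise, find a largest circuit $C$ by enumeration. For each assignment in $\prod_{e\in C}Y_e$, fix these coordinates and recurse on $E'\setminus C$.

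The third case has $N^{O(c^2)}$ branches and contracts $C$. By Theorem 2.1, it occurs at most $c$ times along any branch of the recursion. The second case never occurs twice in a row. Every subproblem has a description of polynomial size, so the total time is $N^{O(c^3)}$. ∎

The next algorithm works with orthogonal projections. This keeps rounding errors from being amplified, so no condition number of $A$ enters the running time.

**Theorem 3.2.** *Given an $A$-network $f$ with $\|f\|\le1$, a decomposition of width at most $w$ with $w\ge1$, and a positive integer $q$, one can compute $\max_{\mathcal X_A}f$ up to an additive error of $1/(3q)$ in $(2mq)^{O(w)}\cdot\operatorname{poly}(N)$ time. In particular, Robust Positivity($\mathcal A$) is solvable in polynomial time if $\mathcal A$ has bounded branch-width.*

*Proof.* The second statement follows from the first and Theorem 2.3.

**Removing the constraints.** Since $\|f\|\le1$, we have $|g(y)-g(y')|\le\|y-y'\|_\infty$. Define the 2-Lipschitz functions $\tilde g_j(s)=g_j(s)-[|s|-1]^+$, and let $\tilde g(y)=\sum_j\tilde g_j(y_j)$. If $\|y\|_\infty=1+\eta>1$, then

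$$\tilde g(y)\le g(y)-\eta\le g\big(y/(1+\eta)\big).$$

Thus $\max_{\mathcal X_A}f=\max_L\tilde g$, and the latter is attained at some $y^*\in L\cap[-1,1]^E$.

**An exact recurrence.** For a node $X$, let $L_X\subseteq\mathbb R^X$ consist of the vectors of $L$ that vanish outside $X$. Let $P_X$ be the orthogonal complement of $L_X$ in $L|X$. Since $\dim L_X=r(E)-r(E\setminus X)$, we have $\dim P_X=\lambda(X)\le w$. For $p\in P_X$, define

$$\Phi_X(p)=\sup_{z\in L_X}\sum_{j\in X}\tilde g_j(p_j+z_j).$$

This is finite because $p$ extends to a vector of $L$ and $\tilde g$ is bounded above on $L$. It is $2m$-Lipschitz in the Euclidean norm. The value we seek is $\Phi_E(0)$.

For a leaf $X$, put $D_X=L_X$. If $X$ has children $X_1,X_2$, let $D_X$ be the orthogonal complement of $L_{X_1}\oplus L_{X_2}$ in $L_X$. Every vector of $P_X\oplus D_X$ lies in $L|X$ and is orthogonal to $L_{X_1}$ and $L_{X_2}$. Hence $P_X\oplus D_X\subseteq P_{X_1}\oplus P_{X_2}$. This space therefore has dimension at most $2w$, and

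$$\Phi_X(p)=\sup_{u\in D_X}\Big(\Phi_{X_1}\big((p+u)|_{X_1}\big)+\Phi_{X_2}\big((p+u)|_{X_2}\big)\Big).\tag{2}$$

**Discretization.** Let $\delta=1/(12m^3q)$. In each space $P_X$ and $D_X$, compute a rational orthogonal basis whose vectors have lengths in $[\delta/2,\delta]$. Rounding to the lattice spanned by this basis moves a vector by at most $m\delta$. The *net* of the space consists of the lattice points of norm at most $2m$.

We compute a table $T_X$ on the net of $P_X$. At a leaf $\{j\}$, let $T_X(p)$ be the maximum of $\tilde g_j(p+u)$ over the net of $D_X$. At an inner node, use (2) with $u$ in the net of $D_X$. Round both arguments and look them up in the children's tables, reading entries outside the nets as $-\infty$. Each node involves at most $(8m/\delta+1)^{2w}$ pairs $(p,u)$, which gives the running time.

**Error bound.** There are fewer than $2m$ nodes, and each rounding changes a value of $\Phi$ by at most $2m^2\delta$. By induction, $T_E(0)\le\Phi_E(0)+4m^3\delta$.

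For the other direction, let $p_X^*$ and $u_X^*$ be the orthogonal projections of $y^*|_X$ to $P_X$ and $D_X$. Their norms are at most $m$. At inner nodes, $(p_X^*+u_X^*)|_{X_i}=p_{X_i}^*$. At a leaf $\{j\}$, we have $p_X^*+u_X^*=y_j^*$.

Descend from the root, always choosing $u$ to be the rounding of $u_X^*$. The distance between the current argument and $p_X^*$ grows by at most $2m\delta$ per level. So all arguments stay in the nets, and each $\tilde g_j$ is evaluated within distance $2m^2\delta$ of $y_j^*$. Hence $T_E(0)\ge\Phi_E(0)-4m^3\delta$. Since $4m^3\delta=1/(3q)$, the theorem follows. ∎

## 4 Reduction from List Systems

All our hardness proofs pass through the following notion. A *list system* for a subspace $L\subseteq\mathbb R^E$ consists of a set $J\subseteq E$ and finite sets $S_j\subset\mathbb Z$ for $j\in J$. A *solution* is a vector $y\in L$ with $y_j\in S_j$ for all $j\in J$. The *height* is the least positive integer $H$ such that all lists lie in $[-H,H]$. A list system for a minor of $L$ gives an equivalent one for $L$, by assigning the list $\{0\}$ to the contracted elements.

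For $L=L(A)$, fix a positive integer $\Gamma$, computable from $A$, such that the following hold for every $J\subseteq E$.

- **(G1)** $L|J$ is the kernel of an integer matrix whose rows have $L_1$-norm at most $\Gamma$.
- **(G2)** Every $s\in L|J$ extends to some $y\in L$ with $\|y\|_\infty\le\Gamma\|s\|_\infty$.

The next proposition uses the spike functions of Froese et al. (2026, Proposition 4.1).

**Proposition 4.1.** *Given $A$, $\Gamma$, and a list system for $L(A)$ of height $H$, one can construct in polynomial time an $A$-network $f$ with $\|f\|\le1$ and the following properties. If the system has a solution, then $\max_{\mathcal X_A}f\ge1/(24m\Gamma^2H^2)$. Otherwise, $f\le0$ on $\mathbb R^d$.*

*Proof.* Let $\Lambda(z)=[1-|z|]^+=[z+1]^+-2[z]^++[z-1]^+$. With $y=\Gamma H\cdot Ax$, define

$$f_0(x)=\frac1\Gamma-|J|+\sum_{j\in J}\sum_{\sigma\in S_j}\Lambda\big(2(y_j-\sigma)\big)=\frac1\Gamma-\sum_{j\in J}\min\big(1,\,2\operatorname{dist}(y_j,S_j)\big).$$

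There are at most $3mH$ spikes, and each contributes $8\Gamma H$ to $\|f_0\|$. Put $f=f_0/(24m\Gamma H^2)$.

If the system has a solution, then by (G2) it has one with $\|y\|_\infty\le\Gamma H$. This gives $x\in\mathcal X_A$ with $f_0(x)=1/\Gamma$.

Conversely, suppose $f_0(x)>0$. Then there is $s\in\prod_{j\in J}S_j$ with $\|y|_J-s\|_\infty<1/(2\Gamma)$. For the matrix $\Pi$ in (G1), the integer vector $\Pi s=\Pi(s-y|_J)$ has entries of absolute value less than $1/2$. So $\Pi s=0$, and $s$ extends to a solution. ∎

We reduce from the following problem. Let $E(v)$ denote the set of edges at a vertex $v$ of the $k\times k$ grid graph.

> **Grid Labeling**
>
> **Input:** Integers $k,n\ge2$ in unary, and a set $R_v\subseteq[n]^{E(v)}$ for each vertex $v$ of the $k\times k$ grid.
>
> **Question:** Is there a labeling of the edges by $[n]$ whose restriction to $E(v)$ lies in $R_v$ for every $v$?

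Grid Tiling is the special case in which every tuple gives equal labels to opposite edges. Hence Grid Labeling is W[1]-hard with respect to $k$ (Cygan et al., 2015, Section 14.4). We color the grid black and white like a chessboard.

## 5 Hardness of Positivity and Zonotope Non-Containment

In the exact problem, a single long circuit suffices, since one equation can carry numbers with many digits.

**Theorem 5.1.** *If $\mathcal A$ is recursively enumerable and has unbounded circumference, then Positivity($\mathcal A$) is W[1]-hard. Moreover, under the ETH there is $\delta>0$ such that, for every matrix $A$ of circumference $c\ge1$, Positivity($\{A\}$) cannot be solved in $O(N^{\delta c})$ time.*

*Proof.* Let $C$ be a circuit of $A$. Then $L(A)|C=\{y:\sum_{j\in C}\mu_jy_j=0\}$ for nonzero integers $\mu_j$. Put $\Delta=\prod_j\mu_j$. Given finite sets $Z_j\subset\mathbb Z$ for $j\in C$, the lists $S_j=(\Delta/\mu_j)Z_j$ have a solution exactly if one can choose $z_j\in Z_j$ with $\sum_jz_j=0$. By Proposition 4.1, this sum problem reduces to positivity of $A$-networks.

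Given an instance of Grid Labeling, enumerate $\mathcal A$ until a matrix with a circuit $C$ of size at least $k^2$ appears. This matrix depends only on $k$. Identify the grid vertices with elements of $C$, and number the grid edges as $e_0,e_1,\dots$. Put

$$Z_v=\Big\{\pm\sum_{e_t\in E(v)}\tau(e_t)\,n^t\ :\ \tau\in R_v\Big\},$$

with sign $+$ for black $v$ and $-$ for white $v$. For the other elements of $C$, put $Z_j=\{0\}$. By (1), a choice sums to zero exactly if the two ends of each edge give it the same label. This proves W[1]-hardness.

Under the ETH, there is $\delta>0$ such that Subset Sum with $t$ items cannot be solved in $2^{\delta t}$ times polynomial time. This follows from the sparsification lemma (Impagliazzo, Paturi, and Zane, 2001) and the textbook reduction from 3-SAT. Split the items evenly into $c$ groups, let $Z_j$ be the set of subset sums of group $j$, and subtract the target from one of these sets. The resulting network has size $2^{t/c}$ times a polynomial, which proves the second statement. ∎

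**Corollary 5.2.** *Let $\mathcal A$ be recursively enumerable. Zonotope Non-Containment($\mathcal A$) is solvable in polynomial time if $\mathcal A$ has bounded circumference, and is W[1]-hard otherwise.*

*Proof.* Let $F(x,t)$ be the support function of $Z$ minus that of $Z'$. It is a signed sum of terms $[s\,a_j^\top x+bt]^+$, and every such sum arises in this way. We have $Z\not\subseteq Z'$ exactly if $F$ has a positive value. By homogeneity and continuity, this holds exactly if one of the $A$-networks $F(\cdot,1)$ and $F(\cdot,-1)$ has a positive value. So Theorem 3.1 applies.

For hardness, we homogenize the network $f$ from Proposition 4.1 as in Froese et al. (2026, Definition 5.1). Replace each $b_i$ by $b_it$, and replace $\gamma_0$ by $\gamma_0([t]^++[-t]^+)$. Since

$$[z+t]^+-2[z]^++[z-t]^+=[\,|t|-|z|\,]^+,$$

the resulting function satisfies $F(x,0)=0$ and $F(x,t)=|t|f(x/t)$ for $t\ne0$. Thus $F$ has a positive value exactly if $f$ has one. ∎

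## 6 Subspaces of Large Branch-Width

Let $\mathcal M$ be a matching on $E$, that is, a set of disjoint pairs, and let $T$ be their union. We say that $\mathcal M$ is a *matching minor* of $L$ if some minor of $L$ on $T$ has a basis whose supports are exactly the pairs in $\mathcal M$. In such a minor, the two coordinates of each pair are proportional, and different pairs are unrelated. Subsets of a matching minor are again matching minors.

Partition the edges of the $k\times k$ grid into four matchings $\mathcal M_0,\dots,\mathcal M_3$, according to the direction from the black end to the white end. Each has $\binom k2$ edges, since half of the cells of a $k\times(k-1)$ rectangle are black. We say that $L$ *carries the $k$-grid* if the grid vertices can be identified with distinct elements of $E$ so that each $\mathcal M_t$ is a matching minor of $L$. The four minors may contract different sets.

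**Theorem 6.1.** *For all $k\ge2$ and $p\ge h\ge1$, every subspace of sufficiently large branch-width has a $U_{h,p}$-minor or carries the $k$-grid.*

We first show how to find a single matching. For a matrix $M$, let $G(M)=\{(u,Mu)\}$ be its graph. The coordinates of $G(M)$ are the columns and the rows of $M$.

Suppose that a submatrix $M[B,B']$ is invertible. To *pivot on $(B,B')$*, subtract from each row outside $B$ the combination of the rows in $B$ that makes it vanish on $B'$. Then remove the rows $B$ and the columns $B'$. Observe:

- **(P)** A column that vanishes on $B$ keeps all its remaining entries.

A matrix $M'$ is *derived* from $M$ if it arises by pivots and by removing rows and columns. In that case, $G(M')$ is a minor of $G(M)$. Indeed, removing a row deletes it, removing a column contracts it, and a pivot contracts $B$ and deletes $B'$. We may reorder rows and columns freely.

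**Lemma 6.2.** *For all $s\ge1$ and $p\ge h\ge1$, there is $t$ with the following property. If $M$ is an invertible $t\times t$ matrix and $G(M)$ has no $U_{h,p}$-minor, then an invertible diagonal $s\times s$ matrix can be derived from $M$.*

*Proof.* Throughout, we consider only matrices whose graphs have no $U_{h,p}$-minor. Derived matrices inherit this property.

**Step 1: Uniform subfamilies.** Call a family of vectors of rank $r$ *uniform* if any $r$ of its members are independent. Define $\alpha(0,u)=u$ and $\alpha(i,u)=u+2^u\alpha(i-1,u)$. We claim that any $\alpha(i,u)$ vectors in a space of dimension at most $i$ include a uniform subfamily of size $u$.

This is clear for $i=0$. For $i\ge1$, take a maximal subfamily $F$ in which any at most $i$ members are independent. If $|F|\ge u$, we are done. Otherwise, every vector outside $F$ lies in the span of fewer than $i$ members of $F$. There are at most $2^u$ such spans, so one contains $\alpha(i-1,u)$ vectors, and induction applies.

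**Step 2: Clearing columns.** Let $Q$ be a set of $h$ columns of a matrix $M$, and let $R$ be a set of at least $\alpha(h,p+u)$ rows. Choose $p+u$ rows in $R$ whose restrictions to $Q$ form a uniform family. Let $V\subseteq\mathbb R^Q$ be the span of these restrictions. Then $\dim V<h$, since otherwise they would give a $U_{h,p}$-minor.

Let $B$ be the last $\dim V$ of the chosen rows, and let $J$ be the others. Then $|J|\ge u$, and the restrictions of the rows in $B$ form a basis of $V$. Choose $B'\subseteq Q$ with $M[B,B']$ invertible, and let $M'$ be the result of pivoting on $(B,B')$. We then have:

- **(C)** A row of $M'$ vanishes on $Q\setminus B'$ exactly if its original restriction to $Q$ lies in $V$. In particular, this holds for all rows in $J$.

**Step 3: A triangular matrix.** Put $t_1(1)=1$ and $t_1(s+1)=\alpha(h,p+t_1(s))$. We claim that from any matrix with linearly independent rows, at least $t_1(s)$ in number, one can derive an invertible upper triangular $s\times s$ matrix. The case $s=1$ is clear.

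For $s+1$, let $Q$ be $h$ independent columns, and apply Step 2 to all rows with $u=t_1(s)$. Since the columns in $Q$ are independent, the restriction of some row $a$ lies outside $V$. By (C), there is $b\in Q\setminus B'$ with $M'[a,b]\ne0$, while $M'[J,b]=0$.

The rows $J$ of $M'$ are independent and vanish on $Q\setminus B'$. So induction applies to $M'[J,\overline Q]$. Perform the same operations while keeping row $a$ and column $b$. All pivot rows lie in $J$, so by (P) column $b$ does not change. Placing $a$ and $b$ first gives the required matrix.

**Step 4: A diagonal matrix.** Put $t_2(1)=1$ and $t_2(s+1)=h+\alpha(h,p+t_2(s))$. We claim that from any invertible upper triangular matrix of size at least $t_2(s)$, one can derive an invertible diagonal $s\times s$ matrix. Again, $s=1$ is clear.

For $s+1$, number rows and columns by the same indices. Apply Step 2 with $u=t_2(s)$, where $Q$ consists of the last $h$ columns and $R$ of all but the last $h$ rows. The rows in $B$ come after those in $J$, so $M[B,J]=0$. By (P), the columns $J$ do not change.

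The restrictions of the last $h$ rows span $\mathbb R^Q$. By (C), one of these rows, say $a$, satisfies $M'[a,b]\ne0$ for some $b\in Q\setminus B'$. Moreover,

$$M'[a,J]=M[a,J]=0,\qquad M'[J,b]=0,\qquad M'[J,J]=M[J,J].$$

So we have derived the direct sum of a nonzero $1\times1$ matrix and an invertible upper triangular matrix of size at least $t_2(s)$. Apply induction to the second summand.

The lemma follows with $t=t_1(t_2(s))$. ∎

The lemma gives no control over where the matching lies. Ramsey's theorem provides that control.

*Proof of Theorem 6.1.* Suppose that $L$ has no $U_{h,p}$-minor. Let $b=\binom k2$, and let $t$ be given by Lemma 6.2 for $s=b^2$. By Theorem 2.3, $L$ has a well-linked set $W$ as large as we need. Order $W$ arbitrarily.

Color each subset $\{w_1<\dots<w_{2b}\}$ of $W$ as follows.

- It is *parallel* if the pairs $\{w_i,w_{b+i}\}$ with $i\in[b]$ form a matching minor.
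- Otherwise, it is *nested* if the pairs $\{w_i,w_{2b+1-i}\}$ with $i\in[b]$ form a matching minor.
- Otherwise, it is *void*.

By Ramsey's theorem, there is $W'\subseteq W$ of size $\max(2t,k^2)$ whose subsets of size $2b$ all have the same color.

We claim that this color is not void. Let $X$ and $Y$ be the first and the last $t$ elements of $W'$. Since $W$ is well-linked, Theorem 2.2 gives a minor on $X\cup Y$ with $r(X)+r(Y)-r(X\cup Y)\ge t$. This forces $r(X)=r(Y)=r(X\cup Y)=t$. So the minor is $G(M)$ for an invertible matrix $M$ with columns $X$ and rows $Y$.

By Lemma 6.2, there is a matching minor with $b^2$ pairs, each joining $X$ to $Y$. By the Erdős–Szekeres theorem, some $b$ of these pairs form an order-preserving or an order-reversing bijection. Their union is not void, which proves the claim.

Now place the black grid vertices on the first elements of $W'$ in lexicographic order. Place the white vertices after them, in lexicographic order if the color is parallel and in reverse lexicographic order if it is nested. Each $\mathcal M_i$ joins $b$ black vertices to their translates by a fixed vector, and translations preserve the lexicographic order. Hence $\mathcal M_i$ is exactly the matching that the color guarantees on its $2b$ endpoints. ∎

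## 7 Hardness of Robust Positivity

**Theorem 7.1.** *If $\mathcal A$ is recursively enumerable and has unbounded branch-width, then Robust Positivity($\mathcal A$) is W[1]-hard.*

By Proposition 4.1, we need list systems whose height is polynomial in $n$, with an exponent independent of $k$. We treat the two outcomes of Theorem 6.1 in turn. Below, $\rho$ denotes quantities that are computable from $k$ and $A$, and the constants in $O(1)$ are absolute.

**Lemma 7.2.** *If $L=L(A)$ carries the $k$-grid, then an instance of Grid Labeling with parameters $k$ and $n$ can be turned in $\rho\cdot n^{O(1)}$ time into an equivalent list system for $L$ of height at most $\rho\cdot n^4$.*

*Proof.* Let $T_t$ be the union of $\mathcal M_t$, and let $Z_t$ be the set contracted in the corresponding minor. For each $e\in\mathcal M_t$, choose an integer vector $z^e\in L$ that vanishes on $Z_t\cup(T_t\setminus e)$ and is nonzero at both ends of $e$. Put $D=n\sum_e\|z^e\|_\infty$ and $\beta=\Gamma D+1$.

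Call a tuple $(y_j^0,\dots,y_j^3)\in\{-D,\dots,D\}^4$ *admissible* for $j\in E$ if the following hold.

1. We have $y_j^t=0$ whenever $j\in Z_t$.
2. If $j$ is a grid vertex, then there is $\tau_j\in R_j$ such that $y_j^t=\tau_j(e)\,z_j^e$ for all $t$ and all $e\in\mathcal M_t\cap E(j)$.

Let $S_j$ consist of the numbers $\sum_t\beta^ty_j^t$ over all admissible tuples. The height is at most $\beta^4$.

Given a valid labeling $\sigma$, put $y^t=\sum_{e\in\mathcal M_t}\sigma(e)z^e$. Then $\sum_t\beta^ty^t$ is a solution.

Conversely, let $y$ be a solution. Choose an admissible tuple representing each $y_j$, so that $y=\sum_t\beta^ty^t$. Let $\Pi$ be the matrix in (G1) for $J=E$. Then $\sum_t\beta^t\Pi y^t=0$ and $\|\Pi y^t\|_\infty<\beta$. By (1), each $y^t$ lies in $L$.

Since $y^t$ vanishes on $Z_t$, its restriction to $T_t$ is a linear combination of the restrictions of the vectors $z^e$ with $e\in\mathcal M_t$. For $e=\{u,v\}$, the coefficient of $z^e$ equals both $\tau_u(e)$ and $\tau_v(e)$. So the tuples $\tau_v$ form a valid labeling. ∎

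For uniform minors, we need sets of integers on which one chosen row is injective while the other chosen rows take few values.

**Lemma 7.3.** *For every $h\ge2$, there is a computable $K\ge h$ with the following property. Among any $K$ vectors in $\mathbb Z^h$, any $h$ of which are linearly independent, there are distinct vectors $\mu_1,\dots,\mu_h$ and finite sets $V_1,\dots,V_h\subset\mathbb Z$ with $|V_j|\ge2$ such that, for all $j$:*

- **(A1)** *the map $v\mapsto\mu_j^\top v$ is injective on $V_j^h$;*
- **(A2)** *for each $l\ne j$, the map $v\mapsto\mu_l^\top v$ takes at most $|V_j|^2$ values on $V_j^h$.*

*Proof.* For a set $\mathcal R$ of at most $h$ vectors in $\mathbb Z^h$, define

$$V^{(0)}=\{0,1\},\qquad V^{(s+1)}=V^{(s)}\cup\big\{\mu^\top v:\mu\in\mathcal R,\ v\in(V^{(s)})^h\big\}.$$

By induction, each element of $V^{(s)}$ is the value of a polynomial in the at most $h^2$ entries of $\mathcal R$. This polynomial has degree at most $s$, and its coefficients are nonnegative integers with sum at most $h^s$. Therefore

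$$\log_2|V^{(s)}|\le\psi(s):=(s+1)^{h^2}\lceil\log_2(h^s+1)\rceil.$$

The function $\psi$ grows polynomially in $s$, so we can fix $s_0$ with $2^{s_0}>\psi(s_0)$. If $|V^{(s+1)}|>|V^{(s)}|^2$ held for all $s<s_0$, we would get $\log_2|V^{(s_0)}|\ge2^{s_0}$, a contradiction. Take the least $s$ with $|V^{(s+1)}|\le|V^{(s)}|^2$, and put $V(\mathcal R)=V^{(s)}$. Then

$$2\le|V(\mathcal R)|\le C:=2^{\psi(s_0)}.$$

The bound $C$ depends only on $h$, and not on the entries of $\mathcal R$.

Let $K=h^2(C^{2h}+1)$. Draw $\mu_1,\dots,\mu_h$ independently and uniformly from the $K$ given vectors, and put $V_j=V(\{\mu_l:l\ne j\})$. Then (A2) always holds.

Fix $j$ and condition on all $\mu_l$ with $l\ne j$. This determines $V_j$. Property (A1) fails only if $\mu_j$ is orthogonal to one of at most $C^{2h}$ nonzero differences of vectors in $V_j^h$. Each hyperplane through the origin contains at most $h-1$ of the given vectors. So the probability that $\mu_j$ violates (A1) or equals another $\mu_l$ is at most $(h-1)(C^{2h}+1)/K<1/h$. A union bound over $j$ completes the proof. ∎

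**Lemma 7.4.** *Let $h=k^2$, and let $K$ be as in Lemma 7.3. If $L(A)$ has a $U_{h,h+K}$-minor, then an instance of Grid Labeling with parameters $k$ and $n$ can be turned in $\rho\cdot n^{O(1)}$ time into an equivalent list system for $L(A)$ of height at most $\rho\cdot n^{25}$.*

*Proof.* Use $h$ elements of the minor as free coordinates and clear denominators. The minor becomes $\{(\Delta u,Mu):u\in\mathbb R^h\}$, where $\Delta$ is a positive integer and any $h$ rows of $M\in\mathbb Z^{K\times h}$ are independent. Select rows $\mu_1,\dots,\mu_h$ and sets $V_j$ by Lemma 7.3. They can be found by trying all choices in its proof. After deleting the other rows, we have the minor

$$L'=\{(\Delta u_1,\dots,\Delta u_h,\ \mu_1^\top u,\dots,\mu_h^\top u):u\in\mathbb R^h\}.$$

It suffices to construct a list system for $L'$.

Identify the grid vertices with $[h]$. The variable $u_i$ will encode a tuple in $R_i$. The coordinate $\mu_j^\top u$ will check the $j$-th digit of every label, on all edges at once.

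**Encoding by vectors.** Let $\nu=\lceil n^{1/h}\rceil$, so that $n\le\nu^h\le2^hn$. Write each label as a string of $h$ digits from $[\nu]$. The *$j$-th piece* of $\tau\in R_i$ is the element of $[\nu]^{E(i)}$ formed by the $j$-th digits of its labels. It has at most $\nu^4$ possible values.

Let $r_j$ be minimal with $|V_j|^{r_j}\ge\nu^4$. With $C=\max_j|V_j|$, we have $|V_j|^{r_j}\le C\nu^4$. For all $i$ and $j$, fix an injection $[\nu]^{E(i)}\to V_j^{r_j}$. Encoding its $h$ pieces turns $\tau\in R_i$ into a vector

$$\xi_i(\tau)\in\mathcal V:=V_1^{r_1}\times\dots\times V_h^{r_h}\subset\mathbb Z^r,\qquad r=\sum_jr_j.$$

**The sumsets are small.** Let

$$\Sigma_j=\Big\{\sum_{i=1}^h\mu_{j,i}\,\xi_i\ :\ \xi_1,\dots,\xi_h\in\mathcal V\Big\}.$$

This set is a Cartesian product over the $r$ coordinates, so it is easy to list. A coordinate in block $j$ takes $|V_j|^h$ values. By (A2), a coordinate in a block $l\ne j$ takes at most $|V_l|^2$ values. Hence

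$$|\Sigma_j|\le(C\nu^4)^{h+2(h-1)}\le C^{3h}\,2^{12h}\,n^{12}.\tag{3}$$

By (A1), an element of $\Sigma_j$ determines block $j$ of each of $\xi_1,\dots,\xi_h$. Call the element *consistent* if these blocks encode pieces, and these pieces agree at the two ends of every grid edge. Thus tuples $\tau_i\in R_i$ form a valid labeling exactly if $\sum_i\mu_{j,i}\,\xi_i(\tau_i)$ is consistent for every $j$.

**From vectors to small integers.** Let $\mathcal D$ be the set of nonzero differences of two elements of the same $\Sigma_j$. By (3), $|\mathcal D|\le\rho\cdot n^{24}$. We construct a linear map $\phi(z)=\sum_{t=1}^r\phi_tz_t$ that is nonzero on every vector of $\mathcal D$.

Choose $\phi_1,\phi_2,\dots$ successively from $\{0,\dots,|\mathcal D|\}$. A vector of $\mathcal D$ whose last nonzero coordinate is $t$ forbids at most one value of $\phi_t$, so a choice always exists. The resulting map is injective on each $\Sigma_j$.

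**The lists.** Give the coordinate $\Delta u_i$ the list $\{\Delta\,\phi(\xi_i(\tau)):\tau\in R_i\}$. Give the coordinate $\mu_j^\top u$ the list $\{\phi(z):z\in\Sigma_j\text{ consistent}\}$. The entries of all vectors in $\mathcal V$ and $\Sigma_j$ are bounded by $\rho$, and $r\le\rho\log n$. So the height is at most $\rho\cdot n^{25}$.

The first $h$ lists are satisfied exactly if $u_i=\phi(\xi_i(\tau_i))$ for some tuples $\tau_i\in R_i$. In that case,

$$\mu_j^\top u=\phi\Big(\sum_i\mu_{j,i}\,\xi_i(\tau_i)\Big).$$

The argument of $\phi$ lies in $\Sigma_j$, on which $\phi$ is injective. So $\mu_j^\top u$ belongs to its list exactly if this argument is consistent. Hence the system has a solution exactly if a valid labeling exists. ∎

*Proof of Theorem 7.1.* Given an instance of Grid Labeling, put $h=k^2$ and compute $K$ from Lemma 7.3. Enumerate $\mathcal A$ until a matrix $A$ appears for which $L(A)$ carries the $k$-grid or has a $U_{h,h+K}$-minor. Both properties are decidable, and the search terminates by Theorem 6.1. The matrix $A$ and the time needed to find it depend only on $k$.

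Lemma 7.2 or Lemma 7.4 gives an equivalent list system of height $H\le\rho\cdot n^{25}$. Proposition 4.1 turns it into an instance of Robust Positivity($\mathcal A$) that satisfies the promise, with $q=24m\Gamma^2H^2\le\rho\cdot n^{50}$. Since $\rho$ now depends only on $k$, this is a parameterized reduction. ∎

The proof also classifies integer feasibility problems with a list of allowed values for each variable.

**Corollary 7.5.** *Let $\mathcal A$ be recursively enumerable. Consider the problem of deciding whether a list system for $L(A)$, with $A\in\mathcal A$ and lists written in unary, has a solution. With respect to the encoding size of $A$, it is fixed-parameter tractable if $\mathcal A$ has bounded branch-width, and W[1]-hard otherwise.*

*Proof.* For the algorithm, combine Proposition 4.1 with Theorem 3.2. For hardness, stop the reduction above before applying Proposition 4.1. ∎

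## 8 Conclusion

We determined which restrictions on the weight directions make 2-layer ReLU networks efficiently verifiable. Assuming FPT $\ne$ W[1], the condition is bounded circumference for exact verification and zonotope containment. It is bounded branch-width for verification with an inverse-polynomial margin. Both conditions allow unbounded dimension and exponentially many linear regions.

The precise exponents remain open. For exact verification, the optimal exponent lies between $\Omega(c)$ and $O(c^3)$ under the ETH. For robust verification, the instances of Froese et al. (2026) have an inverse-polynomial margin and branch-width at most $d$. So under the ETH, the exponent $O(w)$ cannot be improved for all classes at once. For an arbitrary class, our use of Ramsey's theorem gives only a very slowly growing lower bound. Does every rational matrix of branch-width $w$ force an exponent of $w^{1-o(1)}$, in analogy with the theorem of Marx (2010) for treewidth?

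## References

- D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28, 2018.
- O. Bournez, J. Cohen, L. Cohen, and A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092, 2026.
- V. R. Cadambe and S. A. Jafar. Interference alignment and the degrees of freedom of wireless X networks. *IEEE Trans. Inf. Theory* 55, 2009.
- T. F. N. Chan, J. W. Cooper, M. Koutecký, D. Král', and K. Pekárková. Matrices of optimal tree-depth and a row-invariant parameterized algorithm for integer programming. *SIAM J. Comput.* 51, 2022.
- W. H. Cunningham and J. Geelen. On integer programming and the branch-width of the constraint matrix. *IPCO*, 2007.
- M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
- A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More, and M. Stargalla. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.
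- P. Dewasurendra and S. Jayawardhana. Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150, 2026.
- G. Ding, B. Oporowski, and J. Oxley. On infinite antichains of matroids. *J. Combin. Theory Ser. B* 63, 1995.
- G. Ding, B. Oporowski, J. Oxley, and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. *J. Combin. Theory Ser. B* 66, 1996.
- R. H. Etkin and E. Ordentlich. The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients. *IEEE Trans. Inf. Theory* 55, 2009.
- F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. *Math. Program.* 198, 2023.
- V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. *ICLR*, 2026. Statement numbers refer to the extended version, arXiv:2509.22849.
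- V. Froese, M. Grillo, and M. Skutella. Complexity of injectivity and verification of ReLU neural networks. *COLT*, 2025.
- J. Geelen, B. Gerards, and G. Whittle. Excluding a planar graph from GF($q$)-representable matroids. *J. Combin. Theory Ser. B* 97, 2007.
- M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
- N. Kashyap. On minimal tree realizations of linear codes. *IEEE Trans. Inf. Theory* 55, 2009.
- D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
- A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. *IEEE Trans. Inf. Theory* 60, 2014.
- D. Myrisiotis. The complexity of ReLU network surjectivity. arXiv:2612.24241, 2026.
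- S. Oum and P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96, 2006.
- J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- W. T. Tutte. Menger's theorem for matroids. *J. Res. Nat. Bur. Standards* 69B, 1965.
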